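# Limits of efficient search for near-optimal treatments under a confidence constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A search among $k$ treatments may stop once the patient's history leaves probability at most $\delta$ that an untried treatment is better. Trying everything is within a factor $k$ of the shortest such search in expectation. We show that, under the exponential time hypothesis (ETH), no polynomial-time algorithm improves this factor to $o(k)$. This holds for every fixed $\delta\in(0,1)$, even when the model is known and outcomes take three values and are independent given one hidden bit. Without that bit, a factor 8 is achievable. Letting the algorithm stop at a weaker level $\delta'$, bounded away from 1, helps only in proportion. For models given as tables, ETH and time $(\text{input size})^{\Theta(t)}$, the best factor is $\Theta(k\delta/(\delta' t))$, up to an additive logarithmic term. When the model is learned from $n$ complete records, the best factor is $\Theta(k/\log n)$ for fixed $\delta<\delta'$ and $n$ between polylogarithmic and exponential in $k$. Truncated dynamic programming attains these bounds.

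## 1 Introduction

Patients often try several treatments before settling on one, and every unnecessary trial delays relief. Håkansson et al. (2020) turned this into an optimization problem. A policy should minimize the expected number of trials, and may stop only when a better untried treatment is unlikely *given what has been observed for this patient*. They solved the problem by dynamic programming in exponential time and proposed a greedy approximation. Through a connection to active learning, they noted a logarithmic barrier to approximation. They also suggested that a hidden moderator of treatment effects could make good approximation easier.

We determine how far efficient algorithms can go, and find that the barrier is linear in the number $k$ of treatments. The cause is the patient-specific constraint. A trial can reveal that a patient belongs to a small group for whom a better treatment exists but is hard to find. The policy is then obliged to look for it. A short search must gather some information while avoiding other information, and doing both is computationally hard.

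We prove three lower bounds, each with three outcome values and any fixed $\delta\in(0,1)$.

1. With a binary moderator, approximation within $k^{1-\eta}$ is NP-hard for every $\eta>0$. Under ETH, saving a factor of order $t$ over exhaustive search takes time $L^{\Omega(t)}$ on inputs of length $L$.
2. Under ETH, relaxing $\delta$ to a fixed $\delta'<1$ still leaves a ratio of order $k\delta/(\delta' t)$ in time $L^{\gamma t}$, for a constant $\gamma>0$. This holds even when the moderator determines all outcomes.
3. With unlimited computation, saving a factor $t$ takes $2^{\Omega(t)}$ records.

We match these bounds by cutting off the dynamic program at depth $t$. The second is matched up to an additive logarithm, and the third for fixed $\delta<\delta'$ and at least polylogarithmically many records. We also locate where the hardness begins. Independent outcomes admit a constant ratio. For fixed $0<\delta<\delta'<1$ and under ETH, a sublinear ratio is achievable in polynomial time if the moderator takes $o(\log k)$ values, and not if it may take $\omega(\log k)$ values.

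## 2 Related work

Optimal decision trees admit logarithmic approximations (Kosaraju et al., 1999; Gupta et al., 2017; Navidi et al., 2020), and this is best possible unless P = NP (Chakaravarthy et al., 2007). Håkansson et al. (2020) used these ideas and those of Golovin et al. (2010) to obtain a ratio logarithmic in the number of moderator values, when $\delta=0$ and the moderator determines the outcomes. To our knowledge, no superlogarithmic lower bound was known for their problem. Our results show that their guarantee does not extend to $\delta>0$. Our greedy analysis adapts the majority-path argument of this literature.

Neighboring search problems are much easier. Pandora's box admits a nearly logarithmic approximation for explicit distributions, and a constant one for a fixed number of separated product distributions (Chawla et al., 2023). Gan et al. (2021) give greedy guarantees for sequential testing where the error is not conditioned on the history. For independent outcomes and $\delta=0$, Al-Thani and Nagarajan (2025) give a 4-approximation, and we extend their pairing of two selection rules to $\delta>0$. Polynomial lower bounds are known for finding many successes given only oracle access to the distribution (Jiang et al., 2019; see Ghuge et al., 2026). Our computational lower bounds concern explicit models.

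The closest hardness results concern probabilistic explanations (Wäldchen et al., 2021; Kozachinskiy, 2023). There, one selects features of a single known input to meet a conditional probability constraint, and padding yields nearly linear gaps. We also pad, but must handle adaptive policies, expected cost and two-component mixtures. We use the split-and-list reductions of Pătraşcu and Williams (2010) and Bhattacharyya et al. (2011). Dughmi et al. (2026) encode a target product in failure probabilities for batched search, as one of our constructions also does. Our sample bound hides a rare subgroup, in the spirit of Barber et al. (2021). Wu and Rus (2027) study the sample complexity of stopping under population-level constraints with a prescribed sequence of tests.

## 3 Searching for near-optimal treatments with limited resources

We use the setting of Håkansson et al. (2020), without baseline covariates. There are $k$ actions, and trying action $a$ reveals a stationary potential outcome $Y(a)$ in a finite set $\mathcal Y$. A history $h$ is a set of action–outcome pairs. We write $p(h)$ for the probability that the potential outcomes agree with $h$, and $\mu(h)$ for the best outcome in $h$, with $\mu(\emptyset)=-\infty$. For a tolerance $\epsilon\ge0$, the stopping statistic is

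$$\rho(h)=\Pr\Big[\max_{a\notin h}Y(a)>\mu(h)+\epsilon\ \Big|\ h\Big].$$

Policies are deterministic and do not repeat actions. A policy is *$\delta$-feasible* if $\rho(h)\le\delta$ at every history of positive probability where it stops. With $T$ the number of trials, the problem is

$$\mathrm{OPT}_\delta=\min\{\mathbb E_\pi[T]:\pi\text{ is }\delta\text{-feasible}\}.\tag{1}$$

We take $\delta<1$, so that $1\le\mathrm{OPT}_\delta\le k$.

A *model with $m$ classes* has a hidden moderator $Z$ with $m$ values, given which the outcomes are independent. All probabilities are listed as rationals, and $L$ denotes the length of this description. A *table* is a model in which $Z$ determines every outcome. We call its classes *rows*.

An *algorithm* deterministically maps a model and a history to the next action or to STOP. Running times are per decision. The algorithm has *ratio $R$ at level $\delta'$* if its policy is $\delta'$-feasible and $\mathbb E[T]\le R\cdot\mathrm{OPT}_\delta$. Our hardness results hold even if this is required only for large $k$. By the sparsification lemma, ETH gives a $\sigma>0$ such that 3-SAT with $M$ clauses cannot be decided in time $O(2^{\sigma M})$ (Impagliazzo et al., 2001).

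**Example 1 (Information can lengthen a search).** A baseline action always has outcome 1, and there are $K$ other actions. With probability $1-\delta$, all of these have outcome 0. Otherwise, a uniformly random one has outcome 2 and the rest have outcome 1. Take $\epsilon=0$. Stopping after the baseline is feasible, so $\mathrm{OPT}_\delta=1$. A policy that tries another action and sees a 1 has $\rho=1$ and must continue until it finds the 2. Its expected search time exceeds $\delta K/2$.

## 4 Lower bounds on search time

Throughout this section, $\mathcal Y=\{0,1,2\}$ and $\epsilon=0$. Proofs are given in Appendix A.

### 4.1 A single binary moderator

**Theorem 1.** *Fix a rational $\delta\in(0,1)$, and consider models with two classes and algorithms at level $\delta$.*

*(a) Unless P = NP, no polynomial-time algorithm has ratio $k^{1-\eta}$, for any $\eta>0$.*

*(b) Under ETH, there are $c,\gamma,t_0>0$ such that, for every integer $t\ge t_0$, no algorithm running in time $O(L^{\gamma t})$ has ratio $ck/t$. In particular, no polynomial-time algorithm has ratio $o(k)$.*

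In the construction, an unsuccessful trial has two opposing effects. It removes a candidate, which lowers $\rho$. It also suggests that the patient is in the hard class, which raises $\rho$. We balance these effects so that early stopping is allowed only if the tried actions solve a subset-sum instance.

### 4.2 Relaxing the confidence level

Theorem 1 depends on meeting the level $\delta$ exactly. The next result allows any relaxation bounded away from 1.

**Theorem 2.** *Let $0<\delta\le\delta'\le\bar\delta<1$, where $\bar\delta$ is constant and $\delta,\delta'$ are rational constants or functions of $k$ computable in time polynomial in $k$. Under ETH, there are $c,\gamma,t_0>0$, with $c$ depending only on $\bar\delta$, such that the following holds for every integer $t\ge t_0$. No algorithm running in time $O(L^{\gamma t})$ has ratio*

$$c\,\frac{k\,\delta}{\delta'\,t}$$

*at level $\delta'$ on all tables. The same is true on models with $O(2^t\,t\log k)$ classes.*

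Here the policy must try one of two actions. Trying the wrong one exposes the hard patients, as in Example 1. Which one is safe depends on a parity, and this parity can be read off without exposing them only by solving a satisfiability instance.

**Remark 1.** Both theorems apply however feasibility is enforced. They therefore cover the conservative union-bound stopping rule of Håkansson et al. (2020), and any replacement for their greedy choice of action.

### 4.3 Learning from historical records

We now remove the limit on computation and let the model be unknown. A *complete record* is an independent draw of all $k$ potential outcomes, so there is no confounding or censoring.

**Theorem 3.** *Fix $\delta'\in(0,1)$. There are $c,C>0$ such that the following holds for $n\ge2$ and $k\ge C\log n$. Suppose a learner, given $n$ complete records from any model with at most two classes, returns a $\delta'$-feasible policy with probability at least $0.9$. Then there is a model with independent outcomes and $\mathrm{OPT}_0\le C\log n$ on which, with probability at least $0.6$, the returned policy has $\mathbb E[T]\ge ck$.*

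Since $\mathrm{OPT}_\delta\le\mathrm{OPT}_0$, the ratio is $\Omega(k/\log n)$ for every $\delta\le\delta'$.

## 5 Policy optimization

We now allow any $\mathcal Y$ with at least two values, any $\epsilon\ge0$ and any integer $1\le t\le k$.

### 5.1 Truncated dynamic programming

A *depth-$t$ plan* chooses at most $t$ trials freely. It then either stops, which it may do only at a *permitted* history, or hands the patient to a fixed *completion rule*. Backward induction over histories of length at most $t$ finds the plan with the smallest expected search time. The simplest completion rule tries all remaining actions.

**Theorem 4.** *For every model, the best depth-$t$ plan with exhaustive completion, permitted to stop when $\rho(h)\le\delta$, has ratio $k/t$ at level $\delta$. It is computable in time $(k|\mathcal Y|)^t\,\mathrm{poly}(L)$.*

By Theorem 1(b), under ETH, only the constants in this ratio and in the exponent can be improved when $\delta>0$ is fixed.

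### 5.2 A greedy completion

A better completion rule turns slack in the confidence level into a shorter search. Define

$$\Phi(h)=p(h)^2\rho(h).$$

The *greedy rule* stops if $\rho(h)\le\delta'$. Otherwise, it tries an untried action $a$ that minimizes $\max_y\Phi(h\cup\{(a,y)\})$, where $\Phi=0$ on impossible histories.

**Theorem 5.** *Let $0\le\delta\le\delta'<1$ with $\delta'>0$. On tables with $m$ rows, the best depth-$t$ plan with greedy completion, permitted to stop when $\rho(h)\le\delta'$, has ratio*

$$4+8\ln\frac{mk}{\delta'}+\frac{2k\delta}{\delta' t}$$

*at level $\delta'$. It is computable in time $(k|\mathcal Y|)^t\,\mathrm{poly}(L)$.*

The last term matches Theorem 2. A logarithmic ratio is thus recovered in polynomial time when $\delta'\ge k\delta$.

### 5.3 Few classes and estimated models

With slack, a plan tolerates small errors in the model. We use this to merge similar actions and to learn from data.

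**Theorem 6.** *Fix $\mathcal Y$ and rationals $0\le\delta<\delta'<1$.*

*(a) On models with $m$ classes, ratio $2k/t$ at level $\delta'$ is achievable in time $2^{O(mt^2)}\mathrm{poly}(L)$.*

*(b) There is a $C$ such that, for $k\ge2$ and any distribution of outcomes, $n\ge C\ln^3k$ complete records suffice to learn, with probability at least $0.9$, a policy with ratio $O(1+k/\log n)$ at level $\delta'$.*

Part (b) matches Theorem 3. Part (a), with $t=\lfloor\sqrt{(\log k)/m}\rfloor$, gives a ratio $o(k)$ in polynomial time whenever $m=o(\log k)$. For $\delta>0$ and under ETH, Theorem 2 rules this out for any bound $m=\omega(\log k)$, by taking $t$ to be a large constant. The exact level in Theorem 1 and the growing number of classes in Theorem 2 are therefore both necessary.

### 5.4 Independent outcomes

The hidden bit in Theorem 1 is also necessary.

**Theorem 7.** *On models with one class, for every $\delta\in[0,1)$, a polynomial-time algorithm has ratio 8 at level $\delta$.*

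## 6 Conclusion

Under ETH, one hidden bit takes problem (1) from constant-factor approximability to a ratio no better than linear. The right response to a limited budget is, in the worst case, to plan exactly for a few trials and then fall back on a simple rule. We have not determined the additive logarithmic term in Theorem 5, the behavior at $m=\Theta(\log k)$, or the best ratio for a constant number of classes when $\delta'>\delta$.

## Broader impact

Our constructions are worst cases and say little about typical clinical data. They do show that an optimal policy for (1) can prefer not to learn that a patient could be helped further. Anyone deploying such a policy should check whether a short search has been obtained in this way.

## References

Al-Thani, H. and Nagarajan, V. (2025). Identifying approximate minimizers under stochastic uncertainty. arXiv:2504.17019.

Alon, N., Bruck, J., Naor, J., Naor, M., and Roth, R. (1992). Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory*, 38(2).

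Barber, R. F., Candès, E., Ramdas, A., and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*, 10(2).

Bhattacharyya, A., Indyk, P., Woodruff, D., and Xie, N. (2011). The complexity of linear dependence problems in vector spaces. *ICS*.

Chakaravarthy, V., Pandit, V., Roy, S., Awasthi, P., and Mohania, M. (2007). Decision trees for entity identification: approximation algorithms and hardness results. *PODS*.

Chawla, S., Gergatsouli, E., McMahan, J., and Tzamos, C. (2023). Approximating Pandora's box with correlations. arXiv:2108.12976.

Dughmi, S., Kalayci, Y. H., Livanos, V., and Prasad, A. (2026). Batched Pandora's box. arXiv:2609.04059.

Gan, K., Jia, S., and Li, A. (2021). Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250.

Ghuge, R., Moondra, J., and Singh, M. (2026). Stochastic function certification with correlations. arXiv:2604.02611.

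Golovin, D., Krause, A., and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NeurIPS*.

Gupta, A., Nagarajan, V., and Ravi, R. (2017). Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3).

Håkansson, S., Lindblom, V., Gottesman, O., and Johansson, F. D. (2020). Learning to search efficiently for causally near-optimal treatments. *NeurIPS*. arXiv:2007.00973.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Jiang, S., Garnett, R., and Moseley, B. (2019). Cost effective active search. *NeurIPS*.

Kosaraju, S. R., Przytycka, T., and Borgstrom, R. (1999). On an optimal split tree problem. *WADS*.

Kozachinskiy, A. (2023). Inapproximability of sufficient reasons for decision trees. arXiv:2304.02781.

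Naor, J. and Naor, M. (1993). Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22(4).

Navidi, F., Kambadur, P., and Nagarajan, V. (2020). Adaptive submodular ranking and routing. *Operations Research*, 68(3).

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.

Wäldchen, S., Macdonald, J., Hauch, S., and Kutyniok, G. (2021). The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research*, 70.

Wu, Y. and Rus, V. (2027). Certifying the optimality of a stopping policy. arXiv:2612.47818.

## A Proofs of theorems

### A.1 Two building blocks

**Lemma S1 (Lists).** *From a 3-CNF formula with $M$ clauses and an integer $t\le M$, one can construct lists $\Lambda_1,\dots,\Lambda_t$ of vectors in $\{0,1\}^d$, with $d\le3M$ and $|\Lambda_i|\le8^{\lceil M/t\rceil}$, in time $8^{\lceil M/t\rceil}\mathrm{poly}(M)$. The formula is satisfiable if and only if some choice $v_i\in\Lambda_i$ has $v_1+\dots+v_t=\mathbf 1$. For any choice, this equation holds over the integers if and only if it holds modulo 2.*

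*Proof.* Split the clauses into $t$ groups of size at most $\lceil M/t\rceil$. List $\Lambda_i$ has one entry for each assignment to the variables of group $i$ that satisfies that group.

Create a coordinate for each variable and each pair $i<i'$ that are consecutive among the groups containing it. In this coordinate, entries of $\Lambda_i$ hold the variable's value, entries of $\Lambda_{i'}$ hold its negation, and all other entries hold 0. Each coordinate of $\sum_iv_i$ lies in $\{0,1,2\}$. It equals 1 exactly when the two assignments agree on the variable. ∎

We call such a choice a *solution*. We may assume the lists are nonempty, and we write $\ell$ for their total number of entries.

**Lemma S2 (Reserve blocks).** *Let $0<\delta'\le\bar\delta<1$, $J=4\delta'/(1-\delta')$ and $K\ge2J$. Consider two distributions on $\{1,2\}^K$.*

- *In the independent block, each coordinate is 2 independently with probability $J/K$.*
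- *In the sparse block, one uniformly random coordinate is 2 with probability $2\delta'/(1+\delta')$, and otherwise none is.*

*Let $\theta$ be the probability that some coordinate is 2. Both blocks satisfy the following.*

*(R1) Given that a specified set of fewer than $K/2$ coordinates are all 1, some other coordinate is 2 with probability greater than $\delta'$. In particular, $\theta>\delta'$.*

*(R2) $(1-\theta)/\theta\ge c_1/\delta'$, where $c_1>0$ depends only on $\bar\delta$.*

*The independent block also has $1-\theta\ge4^{-J}$.*

*Proof.* In the independent block, more than $K/2$ remaining coordinates are all 1 with probability at most $e^{-J/2}\le(1+J/2)^{-1}<1-\delta'$. Also $\theta\le J$, and $1-\theta\ge4^{-J}$ because $1-q\ge4^{-q}$ on $[0,1/2]$. This gives (R1) and (R2).

In the sparse block, the odds of a 2 after $j<K/2$ ones are $(1-j/K)\,\theta/(1-\theta)>\delta'/(1-\delta')$. Moreover, $(1-\theta)/\theta=(1-\delta')/(2\delta')$. ∎

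### A.2 Proof of Theorem 1 (Binary moderator)

**Encoding solutions as products.** Give each entry $v\in\Lambda_i$ the integer

$$s_v=(\ell+1)^{d+i-1}+\sum_{j=1}^d v_j(\ell+1)^{j-1},$$

and let $B=\sum_{j=0}^{d+t-1}(\ell+1)^j$. Adding these integers in base $\ell+1$ causes no carries. So a set $S$ of entries has $s(S):=\sum_{v\in S}s_v=B$ exactly when it is a solution.

Put $\Sigma=B+\sum_vs_v$, $\lambda=\delta^2/(4\Sigma^2)$, $r_v=1-\lambda s_v$ and $r_S=\prod_{v\in S}r_v$. The Bonferroni inequalities give

$$1-\lambda s(S)\le r_S\le1-\lambda s(S)+\lambda/8.$$

With $x_\pm=1-\lambda B\pm\lambda/2$, it follows that

$$r_S\in[x_-,x_+]\iff S\text{ is a solution}.\tag{S1}$$

Note that $1/2\le x_-<x_+<1$. The product over all entries satisfies $r_{\rm all}\ge1-\delta^2/4$.

Let $g=\lceil1/\delta\rceil$, and define

$$W=\frac{(1-\delta)(x_+-x_-)}{x_-^{-g}-x_+^{-g}},\qquad G=(1-\delta)x_++Wx_+^{-g},$$

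$$\varphi(x)=(1-\delta)x+Wx^{-g}-G.$$

The function $\varphi$ is strictly convex on $(0,\infty)$ and vanishes at $x_\pm$. Hence $\varphi\le0$ exactly on $[x_-,x_+]$. By the mean value theorem, $W=(1-\delta)\xi^{g+1}/g$ for some $\xi\in(x_-,x_+)$. Therefore

$$W\ge\frac{1-\delta}{g\,2^{g+1}},\qquad 0<G\le(1-\delta)(1+1/g)\le1-\delta^2<r_{\rm all}.$$

**The model.** The actions are a baseline $a_0$, an action $a_1$, the $\ell$ entries, and $K\ge\ell+2$ reserve actions. Thus $k\le2K$. Outcomes are independent given $Z$, as follows.

| Action | $Z=0$ | $Z=1$ |
|---|---|---|
| $a_0$ | 1 | 1 |
| $a_1$ | 0 with probability $G/r_{\rm all}$, otherwise 2 | 1 |
| entry $v$ | 2 with probability $1-r_v$, 1 with probability $r_v^{g+1}$, otherwise 0 | 1 |
| reserve | 0 | independent block with $\delta'=\delta$ |

The class probabilities $w_0,w_1$ satisfy $w_1(\theta-\delta)=w_0W$. Then $w_1\ge W/(W+1)$. The *all-ones patient*, whose outcomes all equal 1, therefore has probability at least $w_1 4^{-J}\ge c_2$, where $c_2>0$ depends only on $\delta$.

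Let $h$ be a nonempty history of ones consisting of a set $S$ of entries and possibly $a_0$. Given $Z=0$, no untried action has outcome 2 with probability $G/r_S$. Hence

$$p(h)\big(\rho(h)-\delta\big)=w_0r_S^{g+1}\Big(1-\delta-\frac G{r_S}\Big)+w_1(\theta-\delta)=w_0\,r_S^{g}\,\varphi(r_S).$$

By (S1), stopping at $h$ is feasible exactly when $S$ is a solution.

**A solution gives a short search.** Try $a_0$ and the $t$ entries of a solution $S$, and then stop.

- If a 2 was seen, then $\rho=0$.
- If only ones were seen, stopping is feasible by the calculation above.
- Otherwise a 0 was seen, so $Z=0$ and $\rho=1-G/r_S$. This is less than $\delta$ because $\varphi(r_S)\le0$.

Thus $\mathrm{OPT}_\delta\le t+1$.

**A short search gives a solution.** Run a $\delta$-feasible policy on the all-ones patient. If it tries $a_1$ or a reserve action, then $Z=1$ is certain. By (R1), it must then try at least $K/2$ reserve actions, so $\mathbb E[T]\ge c_2K/2$. Otherwise, the entries that it tries form a solution.

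Take $c<c_2/8$. On a satisfiable formula, an algorithm with ratio $ck/t$ has $\mathbb E[T]\le4cK<c_2K/2$. One run on the all-ones patient therefore finds a solution, and this decides satisfiability.

**Parameters.** For (a), take $t=M$ and $K$ polynomial in $M$ with $K\ge(M/c)^{1/\eta}$. Then $k^{1-\eta}\le ck/t$, and the model has polynomial size.

For (b), fix $t$ and take $K=t\,8^{\lceil M/t\rceil}+3$. For large $M$, the construction time and $L$ are at most $2^{AM/t}$, with $A$ independent of $t$. The run makes at most $k+1$ calls to the algorithm. The total time is $O(2^{A\gamma M+AM/t})$, which contradicts ETH for small $\gamma$ and large $t$. Finally, a polynomial-time algorithm with ratio $o(k)$ would meet both the time bound and the ratio for a large constant $t$. ∎

### A.3 Proof of Theorem 2 (Relaxed confidence)

We use small-bias sets (Naor and Naor, 1993; Alon et al., 1992). In polynomial time, one can construct a multiset $\mathcal R$ of $O(d)$ vectors in $\mathbb F_2^d$ with the following property. For every $u\ne0$ and uniform $r\in\mathcal R$, we have $\Pr[\langle r,u\rangle=1]\in[1/4,3/4]$.

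**The model.** The actions are a baseline, the $\ell$ entries, two *gates* numbered 0 and 1, and $K=t\,8^{\lceil M/t\rceil}+3$ reserve actions. Again $k\le2K$. Use either block of Lemma S2 and put $s=(1-\delta')/2$. A patient is

- *curable* with probability $1-s>\delta'$,
- *hard* with probability $w=\delta s/\theta<s$, or
- *ordinary* with probability $s-w$.

Every patient has a uniform mask $b\in\mathbb F_2^t$. A hard patient also has a uniform $r\in\mathcal R$ and a reserve block, with $b$, $r$ and the block independent. For other patients, $r=0$. The patient's *key* is $\kappa=\sum_ib_i+\langle r,\mathbf 1\rangle\in\mathbb F_2$.

The baseline has outcome 1. An entry $v\in\Lambda_i$ has outcome $b_i+\langle r,v\rangle$, computed modulo 2. The remaining outcomes are as follows.

| Action | Curable | Ordinary | Hard |
|---|---|---|---|
| gate $\kappa$ | 2 | 0 | 0 |
| other gate | 0 | 0 | 1 |
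| reserve | 0 | 0 | reserve block |

With the sparse block, this is a table with at most $2^t(2+|\mathcal R|(K+1))$ rows. With the independent block, it is a model with $2^t(2+|\mathcal R|)$ classes. This is $O(2^tt\log k)$, since $d\le3M\le t\log_2k$.

We use one fact repeatedly. For entries $v_i$ from distinct lists, the outcomes $Y(v_i)$ are uniform bits, independent of the patient's type, of $r$ and of the block.

**Satisfiable formulas.** Try the baseline and a solution $v_1,\dots,v_t$. The outcomes of the entries sum to $\kappa$ modulo 2. Try gate $\kappa$ and stop. If its outcome is 2, then $\rho=0$. Otherwise, the patient is ordinary or hard, and the history carries no further information about the type or the block. Then $\rho=w\theta/s=\delta$. Hence $\mathrm{OPT}_\delta\le t+2$.

**Unsatisfiable formulas.** Fix a $\delta'$-feasible policy. Call a hard patient *quiet* if all reserve outcomes are 1. Let $h$ be a stopping history that is possible for ordinary patients. We claim that

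$$\Pr[h\mid\text{quiet}]\le\tfrac34\Pr[h\mid\text{ordinary}].\tag{S2}$$

Let $I$ index the lists that occur in $h$, and choose an entry $v_i\in\Lambda_i$ from $h$ for each $i\in I$. Then $\Pr[h\mid\text{ordinary}]=2^{-|I|}$. A hard or quiet patient matches $h$ on the chosen entries with probability exactly $2^{-|I|}$.

Suppose $h$ contains no gate. Then it also has probability $2^{-|I|}$ for curable patients, so the posterior probability of being curable is at least $1-s>\delta'$. These patients have an untried outcome 2, while $\mu(h)\le1$. This contradicts feasibility.

So $h$ contains some gate $j$ with outcome 0. A hard patient matches this only if $\kappa=j$. Condition on the outcomes of the chosen entries. If some list is missing from $I$, its mask bit makes $\kappa$ uniform. Otherwise,

$$\kappa=\sum_iY(v_i)+\Big\langle r,\ \mathbf 1+\sum_iv_i\Big\rangle.$$

The vector $\mathbf 1+\sum_iv_i$ is nonzero modulo 2, because there is no solution. In both cases, $\kappa=j$ has conditional probability at most $3/4$. This proves (S2).

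Summing (S2), a quiet patient stops with probability at least $1/4$ at a history that is impossible for ordinary patients. Such a history contains no 2. It is also impossible for curable patients, since a curable patient differs from the ordinary one with the same mask only at an outcome 2. The patient is therefore known to be hard. By (R1), at least $K/2$ reserve actions have been tried.

By (R2), the contribution of quiet patients to $\mathbb E[T]$ is thus at least

$$\frac{w(1-\theta)K}8\ge\frac{c_1(1-\bar\delta)}{16}\cdot\frac{\delta K}{\delta'}.\tag{S3}$$

**Deciding satisfiability.** On a satisfiable formula, an algorithm with ratio $ck\delta/(\delta't)$ has $\mathbb E[T]\le6c\,\delta K/\delta'$. This is below (S3) for small $c$. We can compute the contribution of quiet patients exactly, by running the algorithm on their $2^t|\mathcal R|$ outcome vectors. For fixed $t$ and large $M$, the construction time, $L$ and the number of calls are at most $2^{AM/t}$, with $A$ independent of $t$. This contradicts ETH as in Appendix A.2. ∎

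### A.4 Proof of Theorem 3 (Records)

Let $\eta=1/(10n)$, with $J$ as in Lemma S2. Let $u$ be the least integer with $u\ge J$ and $2^{-u}\le\eta(1-\delta')/2$. Then $u=O(\log n)$, and we may assume $k\ge4u$.

In the model $P_0$, there are $2u$ independent *screening* actions. Each has outcome 2 with probability $J/(2u)$ and is otherwise a uniform bit. The other $k-2u$ actions have outcome 0. Trying all screening actions shows that $\mathrm{OPT}_0\le2u$.

For $x\in\{0,1\}^{2u}$, let $y_x$ be the outcome vector that equals $x$ on the screening actions and 0 elsewhere. For a non-screening action $j$, let $P_{x,j}$ be the following two-class model. With probability $1-\eta$, draw from $P_0$. With probability $\eta$, take $y_x$ with its $j$th outcome changed to 2.

We claim that a policy that is $\delta'$-feasible for $P_{x,j}$ must try $j$ when run on $y_x$. Suppose instead that it stops at a history $h$ without $j$. This history is possible in the rare class, where an untried action is certainly better.

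- If $h$ has fewer than $u$ screening actions, the calculation for (R1) shows that the other class also has an untried 2 with probability greater than $\delta'$. Hence $\rho(h)>\delta'$.
- Otherwise $P_0(h)\le2^{-u}$, so $\rho(h)\ge\eta/(\eta+2^{-u})\ge2/(3-\delta')>\delta'$.

Both cases contradict feasibility, which proves the claim.

The laws of $n$ records under $P_0$ and $P_{x,j}$ are within total variation distance $n\eta=0.1$. So under $P_0$, the returned policy tries $j$ on $y_x$ with probability at least $0.8$. Let $F$ be the fraction of pairs $(x,j)$ for which it does so. Then $\mathbb E[F]\ge0.8$, which implies $\Pr[F\ge1/2]\ge0.6$.

The vectors $y_x$ are equally likely under $P_0$ and have total probability at least $4^{-J}$. When $F\ge1/2$, the policy therefore has $\mathbb E[T]\ge4^{-J}(k-2u)/2\ge4^{-J}k/4$. ∎

### A.5 Proof of Theorem 4 (Truncation)

Let $\pi^*$ be optimal for (1), with search time $T^*$, and put $N=|\mathcal Y|^t$. For $\beta\ge0$, define the plan $\pi^\beta$ as follows. It follows $\pi^*$ for at most $t$ trials. It stops when $\pi^*$ does, provided the history has positive probability at least $\beta$. In all other cases it completes exhaustively.

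Patients with $T^*>t$ receive $k\le(k/t)T^*$ trials. There are at most $N$ stopping histories of length at most $t$, so those of probability below $\beta$ have total probability at most $N\beta$. Hence

$$\mathbb E_{\pi^\beta}[T]\le(k/t)\,\mathrm{OPT}_\delta+kN\beta.\tag{S4}$$

Taking $\beta=0$ gives the ratio. For the running time, there are at most $(k|\mathcal Y|+1)^t$ histories to consider, and we may drop the "+1" at the cost of a polynomial factor. Both $p(h)$ and $\rho(h)$ are computable in polynomial time. ∎

### A.6 Proof of Theorem 5 (Greedy completion)

Write $D=4+8\ln(mk/\delta')$. Fix a possible history $h_0$ that $\pi^*$ reaches and at which it continues. In the following lemma, all probabilities are conditional on $h_0$. This rescales $\Phi$ and does not change the greedy rule. Row $z$ has probability $p_z$, and $\pi^*$ makes $T_z\ge1$ further trials on it.

**Lemma S3.** *Started at $h_0$, the greedy rule makes at most $D\sum_zp_zT_z+2k\delta/\delta'$ further trials in expectation.*

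*Proof.* Let $V(h)=p(h)$ and $U(h)=p(h)\rho(h)$, so that $\Phi=VU$. Here $U(h)$ is the mass of rows that agree with $h$ and have $\max_aY(a)>\mu(h)+\epsilon$. Both $V$ and $U$ are non-increasing along any search.

Let $E$ be the set of rows on which $\pi^*$ stops while an action better by more than $\epsilon$ remains untried. Feasibility gives $p(E)\le\delta$. Consider the histories at which the greedy rule continues. Call such a history *good* if the rows of $E$ that agree with it have mass at most $U(h)/2$, and *bad* otherwise.

*Bad histories.* At a bad history, $\Pr[E\mid h]>\delta'/2$. The first bad histories on the different search paths are disjoint events, so their total probability is at most $2\delta/\delta'$. Trials made at bad histories therefore contribute at most $2k\delta/\delta'$.

*Progress at a good history $h$.* Let $y_a$ be a most likely outcome of $a$ given $h$. Run $\pi^*$ from $h_0$, answering each action $a$ with $y_a$, and let $a_1,a_2,\dots$ be its choices. Let $\tau=\tau(h)\ge1$ be the first step after which one of the following holds.

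1. The rows that agree with $h$ and with all answers have mass at most $V(h)/2$.
2. The policy $\pi^*$ stops.

The rows that agree with $h$ and the first $\tau-1$ answers have mass greater than $V(h)/2$, and they all have $T_z\ge\tau$. We show that some untried action $a$ satisfies

$$\max_y\Phi(h\cup\{(a,y)\})\le\Big(1-\frac1{2\tau}\Big)\Phi(h).\tag{S5}$$

Any outcome $y\neq y_a$ leaves at most half of $V(h)$, so only $y=y_a$ needs attention.

In case 1, some answer $(a_j,y_{a_j})$ disagrees with rows of mass at least $V(h)/(2\tau)$, which gives (S5).

In case 2, take a row that is counted in $U(h)$ and is not in $E$. It may disagree with some answer $(a_j,y_{a_j})$. If it does not, then $\pi^*$ stops on it with a near-optimal outcome. That outcome is not in $h_0$, because the row is counted in $U(h)$, so $\max_aY(a)\le y_{a_j}+\epsilon$ for some $j$. Either way, the row is not counted in $U(h\cup\{(a_j,y_{a_j})\})$ for some $j\le\tau$. These rows have mass at least $U(h)/2$. So some answer removes at least $U(h)/(2\tau)$ from $U$, which gives (S5).

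In both cases the action is untried, since an action already in $h$ removes no mass.

*Counting good histories.* Let $N_z$ be the number of good histories $h$ on the greedy path of row $z$ with $\tau(h)\le T_z$. At each good history, rows with $T_z\ge\tau(h)$ carry more than half of the mass. Hence

$$\sum_{h\text{ good}}V(h)\le2\sum_zp_zN_z.$$

By (S5), each history counted in $N_z$ multiplies $\Phi$ by at most $e^{-1/(2T_z)}$. Initially $\Phi\le1$, and $\Phi>\delta'p_z^2$ as long as the search on row $z$ continues. Therefore

$$N_z\le1+2T_z\ln\frac1{\delta'p_z^2}.$$

For $p_z\ge1/(mk)$, this is at most $1+4T_z\ln(mk/\delta')$. The other rows contribute at most 1 to $\sum_zp_zN_z$, since $N_z\le k$. Trials at good histories thus contribute at most $4+8\ln(mk/\delta')\sum_zp_zT_z\le D\sum_zp_zT_z$. ∎

Now consider the plan that follows $\pi^*$ for at most $t$ trials and, if $\pi^*$ has not stopped, completes greedily. By Lemma S3, its expected search time is at most

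$$\mathbb E[\min(T^*,t)]+D\,\mathbb E[(T^*-t)^+]+\frac{2k\delta}{\delta'}\Pr[T^*>t]\le\Big(D+\frac{2k\delta}{\delta't}\Big)\mathrm{OPT}_\delta.$$

The best plan is no worse. The cost of greedy completion from any history is computed by running the rule on each row, which gives the stated running time. ∎

### A.7 Proof of Theorem 6 (Few classes and estimated models)

Write $\Delta=\delta'-\delta$ and $N=|\mathcal Y|^t$. Let $V(h)=p(h)$ and $U(h)=p(h)\rho(h)$, now without conditioning. Both are probabilities of events defined by the outcome vector. Completion is exhaustive in both parts.

**(a)** Put $\zeta=\Delta/(3tN)$ and $\omega=\zeta/(N|\mathcal Y|)$. Group the actions into cells by rounding all probabilities $\Pr[Y(a)=y\mid Z=z]$ down to multiples of $\omega$. There are $2^{O(mt)}$ cells. Keep $N$ actions from each cell, or the whole cell if it is smaller.

Compute the best depth-$t$ plan that chooses its free trials among the kept actions and may stop when $\rho\le\delta'$. This takes time $2^{O(mt^2)}\mathrm{poly}(L)$.

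The first $t$ levels of $\pi^*$ use at most $N$ distinct actions. At most $N$ disjoint swaps within cells map all of them to kept actions. Within a class, each of the at most $2N$ moved actions changes its distribution by at most $|\mathcal Y|\omega/2$ in total variation. So the swaps change the joint distribution by at most $\zeta$.

Apply the swaps to $\pi^\beta$ with $\beta=2\zeta/\Delta$. Let $h'$ be the image of a history $h$ of length at most $t$ at which $\pi^\beta$ stops without completing. Since $V(h)\ge\beta$,

$$U(h')\le\delta V(h)+\zeta\le\delta'(V(h)-\zeta)\le\delta'V(h').$$

So stopping at $h'$ is permitted. By (S4), the expected search time of the swapped plan is at most

$$(k/t)\mathrm{OPT}_\delta+kN\beta+k\zeta\le(2k/t)\,\mathrm{OPT}_\delta.$$

**(b)** Take

$$t=\min\{k,\lfloor\tfrac14\log_{|\mathcal Y|}n\rfloor\},\qquad\zeta=\sqrt{\frac{t\ln(k|\mathcal Y|+1)+\ln40}{2n}}.$$

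By Hoeffding's inequality and a union bound, with probability at least $0.9$ the empirical frequencies $\hat V(h)$ and $\hat U(h)$ are within $\zeta$ of $V(h)$ and $U(h)$ for all histories of length at most $t$. Assume this event.

Permit stopping when $\hat U(h)+\zeta\le\delta'(\hat V(h)-\zeta)$, and return the plan with the smallest empirical search time. Every permitted stop has $\rho(h)\le\delta'$, so the plan is $\delta'$-feasible.

The early stops of $\pi^\beta$ with $\beta=4\zeta/\Delta$ are permitted, because at each of them

$$\hat U+\zeta\le\delta V+2\zeta\le\delta'(V-2\zeta)\le\delta'(\hat V-\zeta).$$

Every plan ends its free trials at one of at most $N$ histories. Its empirical and true expected search times therefore differ by at most $kN\zeta$. By (S4), the returned plan has

$$\mathbb E[T]\le(k/t)\,\mathrm{OPT}_\delta+6kN\zeta/\Delta.$$

Since $N\le n^{1/4}$ and $n\ge C\ln^3k$, we have $tN\zeta=O\big(C^{-1/6}(\log n)^{3/2}n^{-1/12}\big)$. For large $C$, this is at most $\Delta/6$, and also $t\ge1$. The ratio is then at most $2k/t=O(1+k/\log n)$. ∎

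### A.8 Proof of Theorem 7 (Independent outcomes)

Stopping at a nonempty history $h$ is feasible exactly when

$$\prod_{a\notin h}\Pr[Y(a)\le\mu(h)+\epsilon]\ge1-\delta.$$

For $B=1,2,4,\dots$, put $b=\min(B,k)$. Let $y_B$ be the least $y\in\mathcal Y$ for which some set $C_B$ of $b$ actions satisfies $\prod_{a\notin C_B}\Pr[Y(a)\le y+\epsilon]\ge1-\delta$. Let $F_B$ consist of the $b$ actions with the largest $\Pr[Y(a)\ge y_B]$. Both sets can be found by sorting. In stage $B$, the algorithm tries the untried actions of $C_B\cup F_B$. It stops as soon as this is feasible.

If $\pi^*$ stops within $B$ trials, it has seen an outcome of at least $y_B$, by the definition of $y_B$. By induction on $b$, the probability that $b$ adaptive trials all fall below $y_B$ is at least the product of the $b$ smallest values of $\Pr[Y(a)<y_B]$. Therefore

$$\Pr[T^*\le B]\le\Pr\Big[\max_{a\in F_B}Y(a)\ge y_B\Big].$$

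On the event on the right, the algorithm stops by the end of stage $B$, since it has then also tried $C_B$. Stage $B$ takes at most $2B$ trials, so

$$\mathbb E[T]\le2+\sum_{j\ge1}2^{j+1}\Pr[T^*>2^{j-1}]\le8\,\mathbb E[T^*].\qquad∎$$
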